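\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Tc}{T_{cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\varphi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

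\title{How long are the critical switching intervals\\ of a weakly damped system?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protasov and Kamalov proved that the stability of a linear switching system with Hurwitz regimes and dwell time $m$ is decided by switching intervals not longer than $m+\Tc(A)$. They found the critical length $\Tc$ explicitly in the plane and numerically in higher dimensions. We show that for weak damping it is an arithmetic quantity. Let $A$ be diagonalizable, with eigenvalues $-a_j\pm i\omega_j$ and without resonances of low order. Then $\Tc(A)$ is the reciprocal of the smallest divisor $|\sum q_j\omega_j|$, $q_j\in\Z$, that exceeds $\sum a_jq_j^2$, up to factors in the value and in the damping that depend only on the dimension $d$. For damping $\eps\to0$ and almost all frequencies this gives $\eps^{-(d-2)/(d+2)+o(1)}$, and for a suitable second regime intervals of this length are needed. For $d=4$, equal damping and incommensurable frequencies, we find $\Tc$ with an additive error $o(1)$. In unbounded dimension, approximating $\Tc$ of a general Hurwitz matrix is NP-hard.
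\end{abstract}

\section{Introduction}

Let $\mathcal A$ be a compact set of real $d\times d$ matrices, called {\em regimes}. A linear switching system is an equation $\dot{\bx}(t)=A(t)\bx(t)$, where $A(\cdot)$ is a piecewise constant function with values in $\mathcal A$. Its intervals of constancy are the {\em switching intervals}. Those of a regime $A$ have length at least $m(A)>0$, the {\em dwell time}. The system is {\em stable} if all its trajectories tend to zero; see~\cite{L} for the general theory and applications.

Protasov and Kamalov~\cite{PK} (see also~\cite{KP}, \cite{PK2}) discovered that very long switching intervals are redundant. If all regimes are Hurwitz, it suffices to test the intervals of length at most $m(A)+\Tc(A)$. Here $\Tc(A)$ is the time at which a generic solution of $\dot{\bx}=A\bx$ leaves the boundary of its symmetrized convex hull. They gave equations for $\Tc$ when $d=2$ and a Remez-type algorithm for other $d$. We know of no result that determines the order of $\Tc$ in higher dimensions. This leaves a basic question: {\em how large is the critical length, and which properties of the spectrum are responsible for it?}

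The question matters most for weakly damped regimes, such as elastic structures or circuits with small losses. If the real parts of the eigenvalues are of order $-\eps$, then $\Tc$ could a priori lie anywhere between the period of one oscillation and the relaxation time $1/\eps$.

We prove that the answer is given by small divisors. For the spectrum $-a_j\pm i\omega_j$, $j=1,\dots,k$, the critical length is governed by the quantity
\[
\max\Bigl\{\frac1{|q_1\omega_1+\dots+q_k\omega_k|}\ :\ \bq\in\Z^k\setminus\{0\},\ \ \Bigl|\sum q_j\omega_j\Bigr|\ge\kappa\sum a_jq_j^2\Bigr\}.
\]
Theorem~\ref{th.main} bounds $\Tc$ from both sides by constant multiples of this quantity, with two values of $\kappa$. All constants depend only on $k$. The upper bound requires a diagonalizable matrix without resonances of low order. The lower bound holds for every Hurwitz matrix and is realized by switching systems with two regimes (Proposition~\ref{p.real}).

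Theorem~\ref{th.ray} treats $A-\eps I$ for an arbitrary matrix $A$ with zero spectral abscissa, up to an additive logarithmic term. Suppose that $A$ has algebraic entries, its imaginary eigenvalues are semisimple, and their frequencies have rank $\rho\ge2$ over $\mathbb Q$. Then
\[
\Tc(A-\eps I)\ =\ \eps^{-\frac{\rho-1}{\rho+1}+o(1)},\qquad\eps\to0 .
\]
A discrete version of Theorem~\ref{th.main} estimates the admissibility index of constrained linear systems (Corollary~\ref{c.disc}). Theorem~\ref{th.np} shows that in unbounded dimension even a very rough approximation of $\Tc$ is NP-hard. The last section gives an asymptotically exact formula for two equally damped incommensurable frequencies.

Apart from~\cite{PK}, the closest earlier work is that of Dubuc and Malik~\cite{DM}. They related the number of vertices of the convex hull of the powers of one complex number to the Farey sequence. This is the planar discrete case of our problem, and its geometry reappears in Section~\ref{s.four}. The use of dual lattices to bound the filling time of a linear flow on a torus is standard, see~\cite{DF}. In our problem the flow need not fill the torus, and the main task is to show that its drift across the near resonances is harmless. Upper bounds for related horizons were obtained in~\cite{DLOW}, \cite{OK}. Hard combinatorial problems were encoded by trigonometric and exponential sums in~\cite{BDJB}, \cite{Pl}.

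\section{Cut tail points and growing quasipolynomials}

For a real matrix $A$, let $\cP_A$ be the real linear span of the functions $t^le^{\alpha t}\cos\beta t$ and $t^le^{\alpha t}\sin\beta t$, where $\alpha+i\beta$ is an eigenvalue of $A$ and $l\ge0$ is less than the size of its largest Jordan block. This space is shift invariant and consists of the functions $(\by,e^{tA}\bx)$, $\bx,\by\in\R^d$. We use two results of~\cite{PK}. The second is their Theorem~3 after the substitution $u(s)=p(T-s)$, and it may be taken as the definition of $\Tc$.
\smallskip

\noindent\textbf{Theorem A}~\cite{PK}. {\em A system with Hurwitz regimes and dwell times $m(A)$ is stable if and only if it is stable under the restriction that the switching intervals of each regime $A$ have length at most $m(A)+\Tc(A)$.}
\smallskip

\noindent\textbf{Theorem B}~\cite{PK}. {\em Let $A$ be Hurwitz and $T>0$. Then $T\le\Tc(A)$ if and only if there is a nonzero $u\in\cP_{-A}$ such that $|u(s)|\le u(0)$ for all $s\in[0,T]$.}
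\smallskip

Thus, $\Tc$ is the longest time for which a sum of growing exponentials can stay, in modulus, below its initial value. The relaxation time always gives an upper bound.

\begin{lem}\label{l.triv}
If all eigenvalues of $A$ have real parts at most $-\eps<0$, then $\Tc(A)\le d\ln(2d)/\eps$.
\end{lem}
{\tt Proof.} Put $h=\ln(2d)/\eps$. For $p\in\cP_A$, the sequence $p(lh)$ satisfies the recurrence with characteristic polynomial $\prod_{j=1}^d(z-e^{\lambda_jh})$, where $\lambda_j$ are the eigenvalues. The moduli of its non-leading coefficients have sum at most $(1+\frac1{2d})^d-1<1$. Hence $|p(dh)|<\max_{[0,dh]}|p|$ for $p\ne0$, and Theorem~B applies. \eop

\section{The small divisor law}

Given {\em frequencies} $\omega_1,\dots,\omega_k>0$ and {\em decrements} $a_1,\dots,a_k>0$, we set
\[
\delta(\bq)=|(\bq,\bom)|,\qquad a(\bq)=\sum_{j=1}^ka_jq_j^2,\qquad\bq\in\Z^k .
\]
For $\kappa>0$, define
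\begin{equation}\label{eq.S}
S_\kappa\ =\ \max\bigl\{\,1/\delta(\bq)\ :\ \bq\in\Z^k\setminus\{0\},\ \ \delta(\bq)\ge\kappa\,a(\bq)\bigr\}.
\end{equation}
Only finitely many $\bq$ satisfy this inequality. The maximum of the empty set is zero.

\begin{defn}\label{d.nonres}
Frequencies and decrements are {\em $K$-nonresonant} if
\begin{equation}\label{eq.nonres}
\delta(\bq)+a(\bq)\ \ge\ Ka_j\qquad\mbox{whenever }\ \bq\in\Z^k,\ q_j\ne0 .
\end{equation}
A real matrix is a {\em $K$-nonresonant oscillator with $k$ frequencies} if it is diagonalizable over $\mathbb C$ and its spectrum is $\{-a_j\pm i\omega_j\}_{j=1}^k$, where $\omega_j,a_j$ are $K$-nonresonant.
\end{defn}

Condition~(\ref{eq.nonres}) restricts only the vectors with $a(\bq)<K\max_ja_j$, which we call resonances of low order. For the basis vectors it says that the damping is weak: $\omega_j\ge(K-1)a_j$. Resonances of higher order are allowed, even exact ones. Neither the frequencies nor the decrements have to be comparable to each other.

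\begin{thm}\label{th.main}
For every $k$ there is a constant $K=K(k)$ such that every $K$-nonresonant oscillator $A$ with $k$ frequencies satisfies
\begin{equation}\label{eq.main}
\frac12\,S_{20k}\ \le\ \Tc(A)\ \le\ K\,S_{1/K}\,.
\end{equation}
\end{thm}

Changing $\kappa$ is the same as multiplying all decrements by one number. So~(\ref{eq.main}) determines $\Tc$ up to a bounded factor in its value and a bounded factor in the damping. The upper bound is proved in Section~\ref{s.upper}. The lower bound follows from Theorem~B and the next proposition.

\begin{prop}\label{p.low}
Let $A$ be any Hurwitz matrix whose spectrum contains the numbers $-a_j\pm i\omega_j$, $j=1,\dots,k$. Suppose that $\bq\ne0$ and $\delta=\delta(\bq)\ge20k\,a(\bq)$. Then there is $u\in\cP_{-A}$ such that $|u(s)|<u(0)$ for all $s\in\bigl(0,\frac1{2\delta}\bigr]$.
\end{prop}
{\tt Proof.} We discard the indices with $q_j=0$, so that $a_j\le a(\bq)$ for all $j$. Changing the sign of $\bq$ if necessary, we assume that $(\bq,\bom)=\delta$. For $x\in[0,1]$, put
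\[
F(\bth)=\sum_j\frac{1-\cos\theta_j}{a_j},\qquad
\mu(x)=\min\bigl\{F(\bth):\ {\rm dist}\bigl((\bq,\bth),\pi\Z\bigr)\ge x\bigr\}.
\]
By periodicity, we may take $\bth\in[-\pi,\pi]^k$. There $2\theta_j^2/\pi^2\le1-\cos\theta_j\le\theta_j^2/2$. A feasible point satisfies $x^2\le(\bq,\bth)^2\le a(\bq)\sum\theta_j^2/a_j$, and the point $\theta_j=xa_jq_j/a(\bq)$ is feasible. Therefore,
\begin{equation}\label{eq.mu}
\frac{2x^2}{\pi^2a(\bq)}\ \le\ \mu(x)\ \le\ \frac{x^2}{2a(\bq)}\,.
\end{equation}

Let $x\in[\frac12,1]$ and let $\bth$ be a minimizer. By~(\ref{eq.mu}), $1-\cos\theta_j\le\frac12$, so $\bth$ lies in the cube $|\theta_j|\le\pi/3$. On this cube $F$ is convex and even, and $F(0)=0$. Take $\lambda=1/(2(\bq,\bth))$. Then $|\lambda|\le1/(2x)\le1$, $(\bq,\lambda\bth)=\frac12$, and $F(\lambda\bth)\le\mu(x)/(2x)$. This shows that $\mu(x)\ge2x\mu(\frac12)$. For $x=\frac12$, it also shows that $\mu(\frac12)=F(\bph)$ for some $\bph$ with $(\bq,\bph)=\frac12$. Using~(\ref{eq.mu}) again, for $0<s\le1/(2\delta)$ we get
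\begin{equation}\label{eq.mu2}
\mu\bigl(\tfrac12+\delta s\bigr)\ \ge\ F(\bph)+\frac{\delta s}{\pi^2a(\bq)}\ >\ F(\bph)+2ks .
\end{equation}

Let $f(\bth)=\sum a_j^{-1}\cos\theta_j=f(0)-F(\bth)$. The point $\bph+s\bom$ is feasible for $x=\frac12+\delta s$. So is its shift by $(\pi,\dots,\pi)$, and this shift changes the sign of $f$. Hence~(\ref{eq.mu2}) gives $|f(\bph+s\bom)|<f(\bph)-2ks$. Now set
\[
u(s)=\sum_ja_j^{-1}e^{a_js}\cos(\omega_js+\varphi_j).
\]
Since $a_js\le a(\bq)/(2\delta)\le1$, we have $e^{a_js}-1\le2a_js$. Thus $|u(s)-f(\bph+s\bom)|\le2ks$, and $|u(s)|<f(\bph)=u(0)$. \eop

\begin{rem}\label{r.nonres}
{\em The upper bound in~(\ref{eq.main}) fails without a nonresonance condition. For $\omega_1=\omega_2=1$, $a_1=\eps$, $a_2=2\eps$, we have $S_\kappa\le1$ for all $\kappa$. However, the function $(2e^{\eps s}-e^{2\eps s})\cos s$ shows that $\Tc\ge\eps^{-1}\ln2$.}
\end{rem}

\section{Recurrence on the torus and the upper bound}\label{s.upper}

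We have to show that an undamped sum of harmonics returns almost to its initial level before the exponential factors have grown much. Near resonances confine the phases to a neighbourhood of a subgroup $H$ of the torus, and the phases drift away from $H$. The key observation is that the gradient of the sum at its maximum over $H$ is small. A resonance $\bq$ then causes a loss proportional to $\delta(\bq)$ divided by the {\em square} of the length of $\bq$. This is the source of the quadratic form in~(\ref{eq.S}).

For weights $\alpha_1,\dots,\alpha_k\in(0,1]$, we use the mutually dual Euclidean norms
\[
|\bx|_\alpha^2=\sum x_j^2/\alpha_j,\qquad\|\bq\|_\alpha^2=\sum\alpha_jq_j^2 .
\]

\begin{lem}\label{l.torus}
For every $k$ and $\eta>0$ there is $L\ge1$ with the following property. Take any weights $\alpha_j\in(0,1]$ and any $\bv\in\R^k$, and let
\[
\cQ=\bigl\{\bq\in\Z^k\setminus\{0\}:\ \|\bq\|_\alpha\le L,\ \ |(\bq,\bv)|\le L\bigr\}.
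\]
Assume that
\begin{equation}\label{eq.lock}
|(\bq,\bv)|\ \le\ L^{-2}\,\|\bq\|_\alpha^2\qquad\mbox{for all }\ \bq\in\cQ .
\end{equation}
Then for every function $f(\bth)=\sum b_j\cos(\theta_j+\varphi_j)$ with $0\le b_j\le1/\alpha_j$ there is $s\in[1,2]$ such that, with $c_j=\cos(sv_j+\varphi_j)$,

{\rm 1)} $f(s\bv)\ge f(0)-\eta$;

{\rm 2)} $c_j\ge1-\eta$ for each $j$ such that $q_j=0$ for all $\bq\in\cQ$;

{\rm 3)} $\alpha_jb_j(1-c_j)\le\eta$ for each $j$ such that $\|\bq\|_\alpha^2\ge L^2\alpha_j$ for all $\bq\in\cQ$ with $q_j\ne0$.
\end{lem}
{\tt Proof.} The letter $C$ denotes constants depending only on $k$. We prove the three inequalities for large $L$ with $C/L$ in place of $\eta$.
\smallskip

{\em Step 1. The resonant subgroup.} Consider the Euclidean norm $N$ given by $N(\by)^2=\|\by\|_\alpha^2+(\by,\bv)^2$. Its dual norm is
\[
N^*(\bx)=\min\bigl\{(\tau^2+|\bz|_\alpha^2)^{1/2}:\ \bx=\tau\bv+\bz\bigr\}.
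\]
Every lattice in a $k$-dimensional Euclidean space has a basis for which the product of the lengths is at most $2^{k(k-1)/4}$ times the covolume~\cite{LLL}. Let $\bq^1,\dots,\bq^k$ be such a basis of $\Z^k$ for the norm $N$. Let $\bx^1,\dots,\bx^k$ be the basis of $2\pi\Z^k$ for which $(\bq^i,\bx^l)$ equals $2\pi$ if $i=l$ and zero otherwise. The number $2\pi/N^*(\bx^i)$ is the $N$-distance from $\bq^i$ to the span of the other basis vectors. Therefore,
\begin{equation}\label{eq.dual}
N^*(\bx^i)\ \le\ C/N(\bq^i).
\end{equation}
Order the basis so that $N(\bq^i)\le L$ precisely for $i\le r$, where $0\le r\le k$. Then $\bq^1,\dots,\bq^r\in\cQ$. Put
\[
V={\rm span}\{\bx^{r+1},\dots,\bx^k\},\qquad
H=V+2\pi\Z^k=\{\bx:\ (\bq^i,\bx)\in2\pi\Z,\ i\le r\}.
\]
Let $P$ be the projection with kernel $V$ that is orthogonal for $|\cdot|_\alpha$. The vectors $\bh^i=P\bx^i$, $i\le r$, belong to the closed group $H$, and
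\begin{equation}\label{eq.P}
P\bx=\frac1{2\pi}\sum_{i\le r}(\bq^i,\bx)\,\bh^i,\qquad\bx\in\R^k .
\end{equation}

Let $\by=\sum_{i\le r}t_i\bq^i$. By~(\ref{eq.dual}), $|t_i|\le CN(\by)/N(\bq^i)$. By~(\ref{eq.lock}), $|(\bq^i,\bv)|\le N(\bq^i)/L$. Hence $|(\by,\bv)|\le CN(\by)/L$, and so $N(\by)\le2\|\by\|_\alpha$ if $L$ is large. These vectors $\by$ form the annihilator of $V$. Thus $|\bh^i|_\alpha$, which is the distance from $\bx^i$ to $V$, equals the maximum of $(\by,\bx^i)$ over such $\by$ with $\|\by\|_\alpha=1$. Consequently,
\begin{equation}\label{eq.h}
|\bh^i|_\alpha\ \le\ 2N^*(\bx^i)\ \le\ C/\|\bq^i\|_\alpha,\qquad i\le r .
\end{equation}

{\em Step 2. The maximum over $H$.} Let $\bth$ be a point of maximum of the periodic function $f$ on $H$. Then $f(\bth)\ge f(0)$. If $j$ is as in item~2), then the $j$th coordinate axis lies in $V$, and we may assume that $\theta_j=-\varphi_j$. Since $b_j\le1/\alpha_j$, Taylor's formula gives
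\begin{equation}\label{eq.tay}
f(\bx'+\bx)\ \ge\ f(\bx')+(\nabla f(\bx'),\bx)-\tfrac12|\bx|_\alpha^2,\qquad\bx,\bx'\in\R^k .
\end{equation}
Let $\bg=\nabla f(\bth)$. For $\bx\in H$ we have $f(\bth\pm\bx)\le f(\bth)$, whence $|(\bg,\bx)|\le\frac12|\bx|_\alpha^2$. Applying this to small vectors of $V$ and to $\bh^i$, we obtain
\begin{equation}\label{eq.g}
(\bg,\bx)=0\quad(\bx\in V),\qquad|(\bg,\bh^i)|\le C/\|\bq^i\|_\alpha^2\quad(i\le r).
\end{equation}
For the drift $\bw=P\bv$, relations~(\ref{eq.lock}), (\ref{eq.P}), (\ref{eq.h}) and~(\ref{eq.g}) yield
\begin{equation}\label{eq.w}
|\bw|_\alpha\le C/L,\qquad|(\bg,\bw)|\le C/L^2 .
\end{equation}

{\em Step 3. The choice of $s$.} Since $\bv-\bw\in V$, the point $\bth-\frac32(\bv-\bw)$ belongs to $H$. Modulo $2\pi\Z^k$ it equals a point $\bx=\sum_{i>r}t_i\bx^i\in V$ with $|t_i|\le1$. By~(\ref{eq.dual}), $N^*(\bx)\le C/L$. So $\bx=\tau\bv+\bz'$, where $|\tau|$ and $|\bz'|_\alpha$ are at most $C/L$. Applying $I-P$, we get $\bx=\tau(\bv-\bw)+\bz$ with $\bz\in V$ and $|\bz|_\alpha\le C/L$. Put $s=\frac32+\tau\in[1,2]$ and $\bxi=s\bw-\bz$. Then, by~(\ref{eq.g}) and~(\ref{eq.w}),
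\[
s\bv\equiv\bth+\bxi\pmod{2\pi\Z^k},\qquad|\bxi|_\alpha\le C/L,\qquad|(\bg,\bxi)|\le C/L^2 .
\]
Now~(\ref{eq.tay}) gives item~1). Since $|\xi_j|\le|\bxi|_\alpha$, item~2) follows as well.
\smallskip

{\em Step 4. Alignment of the phases.} Let $j$ be as in item~3), let $\be_j$ be the $j$th coordinate vector, and take $\psi\equiv\theta_j+\varphi_j\pmod{2\pi}$. The vector $-\psi\be_j+\psi P\be_j$ lies in $V$. Reducing the coefficients in~(\ref{eq.P}) modulo one, we find a vector $\bz=\sum t_i\bh^i$ with $|t_i|\le1$ such that $-\psi\be_j+\bz\in H$. The sum involves only those $i\le r$ for which $q^i_j\ne0$, and for them $\|\bq^i\|_\alpha^2\ge L^2\alpha_j$. Hence
\[
|\bz|_\alpha^2\le\frac C{L^2\alpha_j},\qquad|(\bg,\bz)|\le\frac C{L^2\alpha_j},\qquad|z_j|\le\sqrt{\alpha_j}\,|\bz|_\alpha\le\frac CL .
\]
The gradient of $f$ at $\bth-\psi\be_j$ differs from $\bg$ only in the $j$th coordinate, and by at most $1/\alpha_j$. So~(\ref{eq.tay}) gives
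\[
f(\bth)\ \ge\ f(\bth-\psi\be_j+\bz)\ \ge\ f(\bth)+b_j(1-\cos\psi)-\frac C{L\alpha_j}\,.
\]
Thus $\alpha_jb_j(1-\cos\psi)\le C/L$. Since $c_j=\cos(\psi+\xi_j)$, $|\xi_j|\le C/L$ and $\alpha_jb_j\le1$, item~3) follows. \eop

\begin{prop}\label{p.up}
For every $k$ there is $K=K(k)\ge3$ with the following property. Let $\omega_j,a_j$, $j=1,\dots,k$, be $K$-nonresonant and let $T\ge\frac K2S_{1/K}$. Then for every function
\[
u(t)=\sum_{j=1}^kb_je^{a_jt}\cos(\omega_jt+\varphi_j),\qquad b_j\ge0,\quad\sum b_j>0,
\]
there is $t\in[T,2T]$ such that $u(t)>u(0)$.
\end{prop}
{\tt Proof.} Take $L$ from Lemma~\ref{l.torus} for $\eta=1/(10k)$ and put $K=3L^2$. By~(\ref{eq.nonres}), the basis vectors take part in the maximum defining $S_{1/K}$. Hence $T>LS_{1/K}>0$. Set $\bv=T\bom$ and $\alpha_j=\min\{a_jT,1\}$. We call an index $j$ {\em fast} if $a_jT\ge1$ and {\em slow} otherwise.

Let $\bq\in\cQ$, and let $a_l$ be the largest decrement on the support of $\bq$. If $l$ is fast, then $a_j\le a_l\alpha_j$ on the support. In this case $a(\bq)\le L^2a_l$ and $\delta(\bq)\le L/T\le La_l$, which contradicts~(\ref{eq.nonres}). So the support consists of slow indices, and $\|\bq\|_\alpha^2=Ta(\bq)$.

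Further, $\delta(\bq)\le L/T<1/S_{1/K}$. By~(\ref{eq.S}), this forces $\delta(\bq)<a(\bq)/K$, which proves~(\ref{eq.lock}). Now~(\ref{eq.nonres}) gives $2a(\bq)\ge Ka_j$ on the support, whence $\|\bq\|_\alpha^2\ge L^2\alpha_j$ there. Thus Lemma~\ref{l.torus} applies, item~2) covers all fast indices, and item~3) covers all indices.

Normalize $u$ so that $\sum\alpha_jb_j=1$. Take $s$ from the lemma and put $t=sT$. Then
\[
u(t)-u(0)\ =\ f(s\bv)-f(0)+\sum_jb_j\bigl(e^{a_jt}-1\bigr)c_j .
\]
For a fast index, the $j$th term is at least $0.9\,(e-1)b_j\ge\alpha_jb_j$. For a slow one, $\alpha_j\le e^{a_jt}-1\le7\alpha_j$, so the term is at least $\alpha_jb_j-7\alpha_jb_j(1-c_j)\ge\alpha_jb_j-7\eta$. Therefore $u(t)-u(0)\ge1-(7k+1)\eta>0$. \eop

{\tt Proof of Theorem~\ref{th.main}.} The lower bound is Proposition~\ref{p.low}. Every nonzero $u\in\cP_{-A}$ has the form considered in Proposition~\ref{p.up}, and so exceeds $u(0)$ somewhere on $[0,KS_{1/K}]$. Theorem~B gives the upper bound. \eop

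\section{Switching systems that need long intervals}

By Theorems~A and~\ref{th.main}, the stability of a system of nonresonant oscillators is decided by the intervals of length at most $m+KS_{1/K}$. A lower bound for $\Tc$ does not by itself show that long intervals are needed, since Theorem~A might be wasteful. The next proposition shows that they are.

\begin{prop}\label{p.real}
Let $A$ be a Hurwitz matrix whose spectrum contains $-a_j\pm i\omega_j$, $j=1,\dots,k$, and let $0<m<M<\frac12S_{20k}$. Then there is a Hurwitz matrix $B$ such that the system $\{A,B\}$ with dwell time $m$ is unstable, but becomes stable if the intervals of $A$ are restricted to have length at most $M$.
\end{prop}
{\tt Proof.} Take $u$ from Proposition~\ref{p.low} for a vector $\bq$ that attains $S_{20k}$. Choose $T\in(M,\frac12S_{20k}]$ with $u(T)\ne0$. A suitable multiple $p(t)=(\by,e^{tA}\bx)$ of $u(T-t)$ satisfies
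\[
p(0)>0,\qquad\max_{[0,M]}|p|\ <\ 1\ <\ |p(T)| .
\]
Write $p(0)=e^{-\beta m}$ with $\beta>0$. The matrix $\Pi=\bx\by^{\top}/p(0)$ is a projection. For $n>0$, the matrix $B=-\beta\Pi-n(I-\Pi)$ is Hurwitz, and
\[
e^{tB}=e^{-\beta(t-m)}\bx\by^{\top}+e^{-nt}(I-\Pi).
\]
As $n\to\infty$, the spectral radius of $e^{TA}e^{mB}$ tends to $|p(T)|>1$. So the system is unstable for large $n$.

Consider the norm $|(\by,\bz)|+\nu|\bz|$ on $\R^d$. The operator norm of $e^{tA}\bx\by^{\top}$ is at most $|p(t)|+\nu|e^{tA}\bx|$. For small $\nu>0$, the maximum of this expression on $[m,M]$ is less than one. Hence, for large $n$, the products $e^{tA}e^{t'B}$ with $t\in[m,M]$, $t'\ge m$ are uniform strict contractions. Since $A$ and $B$ are Hurwitz, the restricted system is stable. \eop

\section{Vanishing damping and examples}

Now let $A$ be an arbitrary real matrix whose spectral abscissa (the largest real part of an eigenvalue) is zero. Let $\omega_1,\dots,\omega_k$, $k\ge0$, be the distinct positive numbers for which $i\omega_j$ is an eigenvalue. All resonances are allowed. With the usual Euclidean norm $|\bq|$, put
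\[
S(x)=\max\bigl\{1/\delta(\bq):\ \bq\in\Z^k\setminus\{0\},\ \ \delta(\bq)\ge x|\bq|^2\bigr\}.
\]

\begin{thm}\label{th.ray}
Let $A$ have zero spectral abscissa and let $0<\eps<\frac12$.

{\rm a)} If some eigenvalue on the imaginary axis has a nontrivial Jordan block, then $1\le\eps\,\Tc(A-\eps I)\le d\ln(2d)$.

{\rm b)} Otherwise there is $C=C(A)$ such that
\[
\frac12\,S(20k\eps)\ \le\ \Tc(A-\eps I)\ \le\ C\,S(\eps/C)+C\ln\frac1\eps\,.
\]
If the whole spectrum of $A$ is imaginary, the logarithm can be replaced by $1$.
\end{thm}
{\tt Proof.} a) Let $i\omega$ be this eigenvalue. Apply Theorem~B to the function $(1-\eps s)e^{\eps s}\cos\omega s$ on $[0,1/\eps]$, and use Lemma~\ref{l.triv}.

b) The lower bound is Proposition~\ref{p.low}. Every $u\in\cP_{\eps I-A}$ has the form
\[
u(s)=e^{\eps s}\bigl(b_0+f(s\bom)+g(s)\bigr),\qquad f(\bth)=\sum_{j=1}^kb_j\cos(\theta_j+\varphi_j),
\]
where $b_1,\dots,b_k\ge0$ and $g$ corresponds to the eigenvalues of $A$ with negative real parts. Suppose that $|u|\le u(0)=1$ on $[0,3T]$, where $T\ge1$. Then the expression in brackets is bounded by one in modulus on $[3T-1,3T]$. A shift of $s$ preserves the amplitudes $b_j$, and all norms on $\cP_{-A}$ are equivalent. So there are $C_0\ge1$ and $\gamma>0$, depending only on $A$, such that
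\[
b_j\le C_0,\qquad|g(s)|\le C_0e^{-\gamma(3T-s)}\quad(s\le3T).
\]
Take $L$ from Lemma~\ref{l.torus} for $\eta=1/(4C_0)$, and put
\[
T=1+LS(\eps/L^2)+\gamma^{-1}\ln(8C_0/\eps).
\]
The last term is omitted if the spectrum is imaginary, since then $g=0$. If $\eps T>1$, then Lemma~\ref{l.triv} gives $\Tc\le d\ln(2d)\,T$, as required.

Let $\eps T\le1$. Set $\alpha_j=\eps T$ and $\bv=T\bom$. Each $\bq\in\cQ$ has $\delta(\bq)\le L/T$. By the choice of $T$, this forces $\delta(\bq)<\eps|\bq|^2/L^2$, which is~(\ref{eq.lock}). Item~1) of the lemma, applied to $f/(C_0\eps T)$, gives $t\in[T,2T]$ with $f(t\bom)\ge f(0)-\eps T/4$. (If $k=0$, any such $t$ will do.) Moreover, $|g(0)|$ and $|g(t)|$ are at most $\eps T/8$. Hence $u(t)\ge e^{\eps T}(1-\eps T/2)>1$, a contradiction. Thus $\Tc\le3T$. \eop

Let $\rho$ be the dimension of the span of $\omega_1,\dots,\omega_k$ over $\mathbb Q$. If $\rho\le1$, then the nonzero divisors are bounded away from zero, and $\Tc(A-\eps I)=O(\ln\frac1\eps)$ in case~b). For $\rho\ge2$, let $\tau$ be the infimum of those $t$ for which
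\begin{equation}\label{eq.dio}
\delta(\bq)\ \ge\ c\,|\bq|^{-t}\qquad\mbox{whenever }\ \delta(\bq)\ne0,
\end{equation}
with some $c=c(t)>0$. By Dirichlet's theorem, $\rho-1\le\tau\le\infty$.

\begin{cor}\label{c.exp}
In case {\rm b)} of Theorem~\ref{th.ray}, if $\rho\ge2$, then
\[
\limsup_{\eps\to0}\frac{\ln\Tc(A-\eps I)}{\ln(1/\eps)}\ =\ \frac\tau{\tau+2}\,,
\]
where the right-hand side is $1$ for $\tau=\infty$. If $\tau=\rho-1$, then
\begin{equation}\label{eq.exp}
\Tc(A-\eps I)\ =\ \eps^{-\frac{\rho-1}{\rho+1}+o(1)} .
\end{equation}
This is the case when $A$ has algebraic entries, and also for almost all $\bom\in\R_+^k$, $k\ge2$, with $\rho=k$.
\end{cor}
{\tt Proof.} Let $t>\tau$. From~(\ref{eq.dio}) and $\delta(\bq)\ge x|\bq|^2$ we get $\delta(\bq)^{1+2/t}\ge c^{2/t}x$. So $S(x)=O(x^{-t/(t+2)})$, which gives the upper bound.

Let $0<t<\tau$. There are vectors $\bq$ with arbitrarily small $\delta=\delta(\bq)>0$ and $\delta\le|\bq|^{-t}$. For $\eps=\delta/(20k|\bq|^2)$, we have $S(20k\eps)\ge1/\delta\ge(20k\eps)^{-t/(t+2)}$. This proves the first assertion.

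Let again $t>\tau$, and define $R$ by $cR^{-t}=20k\eps R^2$. For small $\eps$, Dirichlet's theorem for $\rho$ independent frequencies gives $\bq$ with $|\bq|\le R$ and $0<\delta(\bq)=O(R^{1-\rho})$. By~(\ref{eq.dio}), $\delta(\bq)\ge20k\eps|\bq|^2$. Hence $S(20k\eps)\ge c'\eps^{-(\rho-1)/(t+2)}$, and~(\ref{eq.exp}) follows when $\tau=\rho-1$.

For almost all $\bom$, we have $\tau=k-1$ by the Borel--Cantelli lemma. Schmidt's theorem~\cite{S} states that~(\ref{eq.dio}) holds with every $t>\rho-1$ for any $\rho$ rationally independent real algebraic numbers. For an algebraic matrix, we apply it to a basis of the group $\sum\omega_j\Z$. \eop

\noindent\textbf{Example 1} (a mechanical system). Consider $\ddot{\bx}+\eps D\dot{\bx}+W\bx=0$, where $D,W$ are symmetric positive definite $k\times k$ matrices, $k\ge2$. The phase space has dimension $d=2k$. Let $W$ have eigenvalues $\omega_j^2$, where the $\omega_j$ are rationally independent. By first order perturbation theory, the decrements are of exact order $\eps$ and the frequencies are $\omega_j+O(\eps)$. Condition~(\ref{eq.nonres}) concerns a bounded set of vectors $\bq$, so it holds for small $\eps$.

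The perturbation changes $\delta(\bq)$ by $O(\eps|\bq|)$. Fix $c>0$ and suppose that the perturbed or the unperturbed divisor is at least $c\eps|\bq|^2$. Then the two differ by a factor of at most $2$: this is clear for large $|\bq|$, and for the remaining finitely many $\bq$ it holds when $\eps$ is small. So Theorem~\ref{th.main} gives $S(C\eps)/C\le\Tc\le CS(\eps/C)$, and the exponents of Corollary~\ref{c.exp} apply. For almost all $\bom$,
\[
\Tc\ =\ \eps^{-\frac{d-2}{d+2}+o(1)} .
\]

\noindent\textbf{Discrete time.} Let $\bx_{t+1}=e^A\bx_t$ and $X\subset\R^d$. The {\em admissibility index} $t^*(X)$ is the least $t^*$ such that $\bx_0,\dots,\bx_{t^*}\in X$ implies $\bx_t\in X$ for all $t\ge0$. It is the horizon needed to describe the maximal admissible set of Gilbert and Tan~\cite{GT}. Upper bounds for it are given in~\cite{OK}. Put $\delta^\circ(\bq)={\rm dist}((\bq,\bom),2\pi\Z)$, and define $S^\circ_\kappa$ by~(\ref{eq.S}) with $\delta^\circ$ in place of $\delta$.

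\begin{cor}\label{c.disc}
Let $A$ be diagonalizable with spectrum $\{-a_j\pm i\omega_j\}_{j=1}^k$, where $a_j,\omega_j>0$. Suppose that~(\ref{eq.nonres}) holds for $\delta^\circ$ with $K=K(k+1)$. Then $t^*(X)\le KS^\circ_{1/K}$ for every convex set $X$, and $t^*(X)\ge\frac12S^\circ_{20k}-1$ for some strip $X=\{\bx:|(\by,\bx)|\le1\}$.
\end{cor}
{\tt Proof.} For integer $s$, the proof of Proposition~\ref{p.low} uses $(\bq,\bom)$ only modulo $2\pi$. It gives $u$ with $|u(s)|<u(0)$ for $s=1,\dots,n$, where $n=\lfloor\frac12S^\circ_{20k}\rfloor$; we may assume that $n\ge1$. A multiple $(\by,e^{tA}\bx_0)$ of $u(n-t)$ first exceeds one in modulus at $t=n$. So $t^*\ge n$ for the corresponding strip.

For the upper bound, add the frequency $2\pi$ with a small decrement $a_0$. The extended collection is $K$-nonresonant. Each of its divisors is either at least $\pi$ or equal to $\delta^\circ(\bq)$, where $\bq\ne0$ consists of the old coordinates. Also $S^\circ_{1/K}\ge1/\pi$, as the basis vectors show. Hence the value $S_{1/K}$ of the extended collection is at most $S^\circ_{1/K}$.

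Let $T=\frac K2S^\circ_{1/K}$ and $u\in\cP_{-A}$. Proposition~\ref{p.up} gives $t\in[T,2T]$ such that
\[
u(t)+a_0^{-1/2}\bigl(e^{a_0t}\cos2\pi t-1\bigr)\ >\ u(0).
\]
As $a_0\to0$, every limit point $n$ of these numbers $t$ is an integer with $u(n)\ge u(0)$. Since $u$ is arbitrary, the separation theorem shows that $I$ lies in the convex hull of the matrices $e^{-nA}$, $n\in\Z\cap[T,2T]$. So each $\bx_t$ with $t\ge\lfloor2T\rfloor$ is a convex combination of earlier points of the trajectory. \eop

\section{The complexity of computing the critical length}

The constant $K(k)$ depends on the dimension, and resonances of low order are excluded in Theorem~\ref{th.main}. We now show that for general matrices of unbounded dimension there is no efficiently computable formula, even a very rough one, unless ${\rm P}={\rm NP}$.

\begin{thm}\label{th.np}
For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $\Tc(A)$ within a factor $2^{\ell^\gamma}$, where $A$ is a rational normal Hurwitz matrix of arbitrary dimension and $\ell$ is its bit size.
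\end{thm}
{\tt Proof.} For a nonempty proper subset $U\subset\{1,\dots,n\}$ and $j<l$, let $\chi^U_{jl}=1$ if exactly one of $j,l$ is in $U$, and $\chi^U_{jl}=0$ otherwise. The vectors $\chi^U$ generate the {\em cut cone}, which is full-dimensional. It is NP-hard to decide whether a nonnegative integer vector $D=(D_{jl})\ne0$ belongs to this cone~\cite{AD}, \cite{DL}. If it does not, then Cramer's rule, applied to a violated facet, gives an integer vector $c$ such that
\begin{equation}\label{eq.c}
(c,\chi^U)\ge0\ \mbox{ for all }U,\qquad(c,D)\le-1,\qquad|c_{jl}|\le J=(n^2)!\,.
\end{equation}

Given $D$ and an integer $R\ge1$, put
\[
d=n^2+n+1,\quad\Delta=J\sum D_{jl},\quad G=3Jn^2,\quad W=4(G+1),
\]
\[
Q=16\,dW\Delta,\qquad\nu_j=Q^j,\qquad\eps=\frac1{100\,dRW^2\Delta^3}\,.
\]
Let $A$ be the real block diagonal normal $d\times d$ matrix with the simple eigenvalues
\[
-\eps,\qquad-\eps\pm2i\nu_j,\qquad-\eps(1+WD_{jl})\pm i(\nu_l-\nu_j)\quad(j<l).
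\]
Let $\Omega$ be the set of their imaginary parts, which are $d$ distinct integers. For $\omega=\pm(\nu_l-\nu_j)$, write $D_\omega=D_{jl}$ and $\chi^U_\omega=\chi^U_{jl}$. For the other $\omega\in\Omega$, put $D_\omega=\chi^U_\omega=0$.
\smallskip

{\tt Case 1.} {\em $D=\sum\mu_U\chi^U$ with $\mu_U\ge0$. We show that $\Tc(A)<2\pi$.} Every nonzero $u\in\cP_{-A}$ has the form
\[
u(s)=\sum_{\omega\in\Omega}f_\omega\,e^{\eps(1+WD_\omega)s+i\omega s},
\]
where $f(s)=\sum f_\omega e^{i\omega s}$ is real and $2\pi$-periodic. After multiplication by a real number, $\max|f|=1=f(s_0)$ for some $s_0\in(0,2\pi]$. Then $|f_\omega|\le1$ and $|u(0)|\le1$, so it suffices to prove that $u(s_0)>1$.

Let $x_U=\pi\sum_{j\in U}Q^{-j}$. Since $Q$ is even, $\nu_jx_U$ is, modulo $2\pi$, within $2\pi/Q$ of $\pi$ if $j\in U$, and of $0$ otherwise. Hence $\frac12(1-\cos\omega x_U)$ is within $2\pi/Q$ of $\chi^U_\omega$ for all $\omega\in\Omega$. As $\sum\mu_U\le\Delta$,
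\[
0\le\sum_U\frac{\mu_U}4\bigl(2f(s_0)-f(s_0+x_U)-f(s_0-x_U)\bigr)\le\sum_\omega D_\omega f_\omega e^{i\omega s_0}+\frac{2\pi d\Delta}Q .
\]
So $W\sum D_\omega f_\omega e^{i\omega s_0}\ge-\frac12$. The numbers $x=\eps(1+WD_\omega)s_0$ satisfy $0<x\le2W\Delta\eps s_0\le1$, and $|e^x-1-x|\le x^2$. Therefore,
\[
u(s_0)\ \ge\ 1+\tfrac12\eps s_0-4dW^2\Delta^2\eps^2s_0^2\ >\ 1 .
\]

{\tt Case 2.} {\em $D$ is not in the cut cone. We show that $\Tc(A)\ge2\pi R$.} Take $c$ from~(\ref{eq.c}) and put
\[
g(\bth)=\sum_{j<l}c_{jl}\bigl(1-\cos(\theta_l-\theta_j)\bigr)+Jn\sum_j(1-\cos2\theta_j).
\]
At each point of $\pi\Z^n$ the first sum is nonnegative and has zero gradient. Let $\bz$ be the difference between $\bth$ and a nearest such point. Then the first sum is at least $-\frac J2\sum_{j<l}(z_l-z_j)^2\ge-\frac{Jn}2|\bz|^2$, while $1-\cos2z_j\ge z_j^2/2$. Hence $0\le g\le G$. The function
\[
p(t)=e^{-\eps t}\Bigl(G-g(t\boldsymbol\nu)+\sum_{j<l}c_{jl}\bigl(e^{-\eps WD_{jl}t}-1\bigr)\cos(\nu_l-\nu_j)t\Bigr)
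\]
belongs to $\cP_A$ and satisfies $|p(t)|\le G+\eps W\Delta t$ for $t\ge0$.

Take $t_1=8\pi\Delta R$ and $x=\eps Wt_1\le\Delta^{-2}$. All cosines equal one at $t_1$, and
\[
\sum c_{jl}\bigl(e^{-xD_{jl}}-1\bigr)\ \ge\ x-\tfrac12x^2\Delta^2\ \ge\ \tfrac12x .
\]
Therefore,
\[
p(t_1)\ \ge\ \Bigl(1-\frac xW\Bigr)\Bigl(G+\frac x2\Bigr)\ >\ G+\frac x4\ \ge\ \max_{[0,2\pi R]}|p| .
\]
So $|p|$ attains its maximum over $\R_+$ at some $T>2\pi R$. Theorem~B with $u(s)=\pm p(T-s)$ gives $\Tc(A)\ge T$.
\smallskip

Finally, take $R=2^r$, $r\ge1$. The bit size of $A$ satisfies $\ell\le\ell_0r$, where $\ell_0$ is polynomial in the bit size of $D$. Choose an integer $r>(2\ell_0)^{1/(1-\gamma)}$ that is polynomial in $\ell_0$. Then $R>2^{2\ell^\gamma}$, so an approximation within the factor $2^{\ell^\gamma}$ distinguishes the two cases. \eop

\section{Four-dimensional systems}\label{s.four}

Small divisors first appear for $d=4$. For equal decrements the answer can be made asymptotically exact. Let $A_\eps$ have the eigenvalues $-\eps\pm i\omega_1$ and $-\eps\pm i\omega_2$, where $\omega_1>\omega_2>0$ are fixed and $\omega_1/\omega_2$ is irrational. Put
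\[
h=\frac{2\pi}{\omega_1+\omega_2},\qquad\vartheta=\frac{\omega_1-\omega_2}{\omega_1+\omega_2}\in(0,1).
\]
For $N\ge2$, let $n_+$ and $n_-$ be those $n\in\{1,\dots,N\}$ for which the fractional part $\{n\vartheta\}$ is the smallest and the largest, respectively. They are the denominators of the Farey fractions of order $N$ adjacent to $\vartheta$. Put $x=\{n_+\vartheta\}$ and $y=1-\{n_-\vartheta\}$. Denote by $N(\eps)$ the least $N\ge2$ for which
\begin{equation}\label{eq.far}
\sin\pi(x+y)\ >\ e^{-\eps hn_+}\sin\pi y+e^{-\eps hn_-}\sin\pi x .
\end{equation}

\begin{thm}\label{th.four}
Under these assumptions, $\Tc(A_\eps)<hN(\eps)$ for every $\eps>0$, and $hN(\eps)-\Tc(A_\eps)\to0$ as $\eps\to0$.
\end{thm}
{\tt Proof.} Rescaling time, we assume that $h=\pi$, so that $\omega_{1,2}=1\pm\vartheta$. Put $\zeta=\eps+i\vartheta$ and $z=e^{\pi\zeta}$. The space $\cP_{-A_\eps}$ consists of the functions
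\[
u(s)={\rm Re}\bigl(c_1e^{(\zeta+i)s}+c_2e^{(\zeta-i)s}\bigr),\qquad c_1,c_2\in\mathbb C .
\]
They satisfy $u(\pi n)=(-1)^n\,{\rm Re}\bigl((c_1+c_2)z^n\bigr)$. Let $G_N\subset\mathbb C$ be the convex hull of $\pm z,\dots,\pm z^N$, and let $N$ be the least index with $1\in{\rm int}\,G_N$. It exists because $|z|>1$ and $z\notin\R$, and $N\ge2$. If $u(0)=1$, then $|u(\pi n)|>1$ for some $n\in\{1,\dots,N\}$. Hence $\Tc<\pi N$.

By the minimality of $N$, there is $c\ne0$ with $|{\rm Re}\,cz^n|\le|{\rm Re}\,c|$ for $1\le n\le N-1$. So the maximum of $|{\rm Re}\,cz^n|$ over all integers $n\le N-1$ is attained at some $n_0\le0$. Replacing $c$ by a real multiple of $cz^{n_0}$, we obtain
\begin{equation}\label{eq.cz}
{\rm Re}\,c=1,\qquad|{\rm Re}\,cz^n|\le1\quad\mbox{for all integers }n\le N-1 .
\end{equation}

Let us show that $N=N(\eps)$. Inequality~(\ref{eq.far}) says that $1$ lies inside the triangle with vertices $0$, $e^{\pi\eps n_++i\pi x}$, $e^{\pi\eps n_--i\pi y}$. Up to sign, the last two are $z^{n_+}$ and $z^{n_-}$. So~(\ref{eq.far}) cannot hold for an index less than $N$. On the other hand, by~(\ref{eq.cz}), the functional $w\mapsto{\rm Re}\,(cz^{-l}w)$ supports $G_N$ at $z^l$ for each $l=1,\dots,N$. Thus both nonzero vertices of the triangle lie on the boundary of $G_N$, and $G_N$ has no vertex in the open angle between them. The part of $G_N$ in this angle is therefore the triangle itself, and~(\ref{eq.far}) holds for $N$.

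It remains to prove the lower bound. Let $Z(s)=ce^{\zeta s}=X(s)+iY(s)$. Since $\vartheta$ is irrational, for every $\eta\in(0,1)$ there is $n_1=n_1(\vartheta,\eta)$ such that any $n_1$ consecutive integers include an $n$ with $|X(\pi n)|\ge(1-\eta)|Z(\pi n)|$. By~(\ref{eq.cz}), $|Z(\pi N)|\le e^{\pi\eps n_1}/(1-\eta)$. Hence $|Z|\le1+o(1)$ on $[0,\pi N]$, uniformly as $\eps\to0$.

Put $u=X\cos s-X'\sin s$. This function belongs to $\cP_{-A_\eps}$, and
\[
u(0)=1,\qquad u'=-(X+X'')\sin s .
\]
Uniformly on $[0,\pi N]$,
\[
u=X\cos s+\vartheta Y\sin s+o(1),\qquad X+X''=(1-\vartheta^2)X+o(1).
\]
Fix $\beta\in(0,\pi)$. The maximum of $|u|$ on $[0,\pi N-\beta]$ is attained at a multiple of $\pi$, at a zero of $X+X''$, or at the right end. In the first case $|u|\le1$ by~(\ref{eq.cz}). In the second, $X=o(1)$ and $|u|\le\vartheta+o(1)$. In the third, $|u|\le(\cos^2\beta+\vartheta^2\sin^2\beta)^{1/2}+o(1)$. For small $\eps$ the maximum is thus equal to one, and $\Tc\ge\pi N-\beta$ by Theorem~B. \eop

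\noindent\textbf{Example 2.} Since $xn_-+yn_+=1$, for small $x$, $y$ and $\eps N$ inequality~(\ref{eq.far}) reads, to leading order, $xy(x+y)<2\eps h/\pi^2$. Let $\vartheta=(\sqrt5-1)/2$ and $\omega_{1,2}=1\pm\vartheta$. Then $N(\eps)$ is a Fibonacci number, and $xy(x+y)=\vartheta^{3l-3}$ for $N=F_l$. For $\eps=10^{-6}$ we find $N(\eps)=F_{11}=89$. So $\Tc<89\pi<280$, while the relaxation time is $10^6$.

\end{document}
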